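# Super-Halley's method for diagonally dominant equations: convergence and optimal complexity under the Hölder condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semilocal theorems for Super-Halley's method restrict both the size of the second derivative and its Hölder constant. We show that the first restriction can be removed for equations in real spaces of continuous functions, including $\mathbb R^n$ with the maximum norm, when the derivative is diagonally dominant with margin $\mu>0$ on a suitable ball. This class contains the fixed point equations of smooth contractions.

Let $F''$ have Hölder constant $K$ and exponent $p\in(0,1]$. If $K\|F(x_0)\|^{1+p}\le 8^{-1-p}\mu^{2+p}$, the unmodified method converges with R-order at least $2+p$, however large $F''$ and the dimension are. If a solution is only known to lie within distance $R$ of $x_0$, put $b=KR^{1+p}/\mu$. A continuation method that uses $\mu,K,p,R$ then reaches the region of fast convergence in $O(1+b^{1/(2+p)})$ Super-Halley or Newton steps, plus a logarithmic term that vanishes when $\|F(x_0)\|\le\mu R$. For large $b$ and large dimension, no deterministic or randomized method based on derivatives of any order can improve this by more than a constant factor.

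## 1. Introduction

Two questions arise whenever an iteration is applied to a nonlinear equation
$$F(x)=0. \tag{1}$$
From which starting points does it converge fast, and how much work is needed to find such a point? For third order methods, the first question has been studied through majorizing sequences [6, 10] and through recurrence relations [1, 7].

Prashanth and Gupta [14] treated Super-Halley's method under the conditions
$$\|F'(x_0)^{-1}\|\le\beta,\quad \|F'(x_0)^{-1}F(x_0)\|\le\eta,\quad \|F''(x)\|\le M,\quad \|F''(x)-F''(y)\|\le K\|x-y\|^p .$$
Their criterion involves the two numbers $a_0=M\beta\eta$ and $b_0=K\beta\eta^{1+p}$, and it requires $a_0\le0.380778$. The criteria in the other works just cited also restrict $a_0$, or a variant of it.

The method uses $F''(x_0)$ exactly, and the error of its quadratic model depends on $K$ alone. One may therefore ask whether $M$ is needed. Without further structure it is: the function $\eta-x+Mx^2/2$ has $K=0$, and it has no real zero if $M\eta>1/2$. But the restriction on $a_0$ also excludes well behaved problems.

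**Example.** On $\mathbb R^n$ with the maximum norm, let
$$F(x)_i=x_i+\tfrac16|x_i|^{1+p}x_i+\sum_{j\ne i} w_{ij}\big[(x_i-x_j)+\nu_{ij}(x_i-x_j)^2\big]-f_i, \tag{2}$$
where $w_{ij}\ge0$ and $|\nu_{ij}|\le1/6$. Difference schemes for diffusion equations with quadratic gradient terms have this form. We shall see that $K=1$ is admissible for all weights, whereas $a_0$ can grow like $h^{-2}$ on a grid of mesh size $h$.

The Jacobian of (2) is diagonally dominant near the origin. We prove three results for diagonally dominant equations in the supremum norm.

* Theorem 1 is a semilocal convergence theorem that does not involve $M$.
* Theorem 2 bounds the number of steps needed from a distant starting point, again without $M$.
* Theorem 3 shows that this bound has the optimal order in large dimension.

For example, consider contractions with factor $\gamma$ in the maximum norm, with third derivative bounded by one and a fixed point in the unit ball. Uniformly in the dimension, the number of evaluations needed to locate the fixed point has exact order $(1-\gamma)^{-1/3}$. The bound for successive approximations has order $(1-\gamma)^{-1}$.

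The closest earlier results use convexity or an inner product. Newton's method converges monotonically for order-convex maps with inverse-positive Jacobians [13, Chapter 13]. Nesterov [11] bounded the third derivative of a convex function by its Hessian and the Lipschitz constant of the third derivative, and obtained third order rates with second order information. The Hölder case is in [5], and an extension to monotone equations is in [18]. For monotone problems in Euclidean space with Lipschitz $F''$, the complexity exponent $1/3$ was obtained in [4]. The optimal exponent there is $1/4$, up to logarithmic factors [3, 9, 16, 17].

These arguments do not give our results. We assume no convexity, a matrix with dominant rows need not be positive semidefinite, and a change to the Euclidean norm costs powers of the dimension. The optimal exponent also turns out to be different.

The main new tool is Lemma 2, which bounds a symmetric bilinear form on $C(S)$ by a variance. Several other ideas are borrowed. We absorb the variance by the *carré du champ* identity for Markov generators, in the spirit of estimates for quadratic backward stochastic equations [15]. Norms that move with the iterate are modelled on self-concordance [12]. Regularization about a moving centre is the proximal point idea, used together with continuation in [4]. The lower bound adapts the randomly hidden chains of [2].

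Section 2 constructs the norms, and Section 3 derives the recurrence relations. Section 4 contains the convergence theorems and Section 5 the lower bound. Examples and conclusions follow in Sections 6 and 7.

## 2. Preliminary results

Let $S$ be a compact Hausdorff space and let $X=C(S)$ be the space of real continuous functions with the supremum norm $\|\cdot\|$. A finite $S$ gives $\mathbb R^n$ with the maximum norm. Products, absolute values and inequalities of functions are pointwise. Closed balls are written $\overline B(x,r)$.

Let $\Omega\subseteq X$ be open and convex, and let $F:\Omega\to X$ be twice Fréchet differentiable. Super-Halley's method is
$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=y_n+\tfrac12L_F(x_n)\big(I-L_F(x_n)\big)^{-1}(y_n-x_n), \tag{3}$$
where $L_F(x)u=F'(x)^{-1}F''(x)\big(F'(x)^{-1}F(x),u\big)$. We treat Newton's method, $x_{n+1}=y_n$, at the same time. Put
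$$q=2+p\ \text{ for Super-Halley's method},\qquad q=2\ \text{ for Newton's method}.$$

For $x\in\Omega$ and $s\in S$, let $m_{x,s}$ be the signed Radon measure that represents $u\mapsto(F'(x)u)(s)$. It plays the role of row $s$ of the Jacobian. We assume that, for some $\mu,K>0$ and $p\in(0,1]$,
$$
\begin{aligned}
&1.\quad m_{x,s}(\{s\})-|m_{x,s}|(S\setminus\{s\})\ge\mu &&(x\in\Omega,\ s\in S),\\
&2.\quad \|F''(x)-F''(y)\|\le K\|x-y\|^p &&(x,y\in\Omega).
\end{aligned} \tag{4}
$$
The first condition is diagonal dominance, and it allows off-diagonal entries of either sign. If $F=I-T$ with $\|T'(x)\|\le\gamma<1$, it holds with $\mu=1-\gamma$.

The second condition implies that $F'$ is bounded on bounded subsets of $\Omega$. It also gives
$$
\begin{aligned}
\|F'(x+d)-F'(x)-F''(x)d\|&\le K\|d\|^{1+p},\\
\|F(x+d)-F(x)-F'(x)d-\tfrac12F''(x)(d,d)\|&\le \frac{K\|d\|^{2+p}}{(1+p)(2+p)} .
\end{aligned} \tag{5}
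$$

Define the comparison operator
$$(A_xh)(s)=m_{x,s}(\{s\})\,h(s)-\int_{S\setminus\{s\}}h\,d|m_{x,s}|\qquad(h\in X).$$
The function $A_xh$ need not be continuous, but it is bounded by $\|F'(x)\|\,\|h\|$. Dominance means that $A_x1\ge\mu$.

For any $\ell\ge\|F'(x)\|$, the measure $P_{x,s}=\ell\delta_s-m_{x,s}$ satisfies
$$(A_xh)(s)=\ell h(s)-\int h\,d|P_{x,s}|,\qquad \|P_{x,s}\|=\ell-(A_x1)(s)\le\ell-\mu. \tag{6}$$
Thus $\|\ell I-F'(x)\|\le\ell-\mu$, and $F'(x)$ is invertible. Applying the mean value inequality to $\ell I-F$ on a segment, with $\ell$ large, gives
$$\|F(x)-F(y)\|\ge\mu\|x-y\|\qquad(x,y\in\Omega). \tag{7}$$

We shall measure residuals $y$ and steps $u$ by
$$\|y\|_x=\inf\{\|h\|:\ h\in X,\ A_xh\ge|y|\},\qquad [u]_x=\|F'(x)u\|_x .$$
In $\mathbb R^n$, $A_x$ is the comparison matrix of the Jacobian, and $\|y\|_x=\|A_x^{-1}|y|\,\|$. The iterations never compute these quantities.

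**Lemma 1.** *Let $x\in\Omega$.*

(i) *If $h\in X$ and $A_xh\ge0$, then $h\ge0$.*

(ii) *Both $\|\cdot\|_x$ and $[\cdot]_x$ are norms equivalent to $\|\cdot\|$, and*
$$\frac{\|y\|}{\|F'(x)\|}\le\|y\|_x\le\frac{\|y\|}{\mu},\qquad \|u\|\le[u]_x .$$

*Proof.* If $h$ has a negative minimum at $s$, then $(A_xh)(s)\le h(s)(A_x1)(s)<0$. This proves (i).

Homogeneity and the triangle inequality follow from the linearity of $A_x$. The lower bound for $\|y\|_x$ follows from the bound on $A_xh$. The constant function $h=\|y\|/\mu$ gives the upper bound.

Finally, $A_x|u|\le|F'(x)u|$ by the triangle inequality. Hence $A_xh\ge|F'(x)u|$ implies $A_x(h-|u|)\ge0$, and (i) gives $h\ge|u|$. ∎

In the next lemma, measures are identified with functionals on $X$.

**Lemma 2.** *Let $P=\varepsilon|P|$ be a signed Radon measure on $S$, where $\varepsilon$ is a Borel function with values $\pm1$. Let $B$ be a bounded symmetric bilinear form on $X$ such that*
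$$\|P+B(z,\cdot)\|\le\ell\qquad\text{whenever }\|z\|\le1 .$$
*Then, for $\|u\|,\|v\|\le1$ and all real $\xi,\zeta$,*
$$|B(u,v)|\le\ell-\|P\|+\frac12\int\big[(\varepsilon u-\xi)^2+(\varepsilon v-\zeta)^2\big]\,d|P| .$$

*Proof.* Let $\|z\|,\|w\|\le1$. Changing the signs of $z$ and $w$ in the hypothesis gives $|P(w)|+|B(z,w)|\le\ell$. Since $B$ is symmetric,
$$|B(z,w)|\le\min\{\ell-|P(z)|,\ \ell-|P(w)|\}. \tag{8}$$

We decompose $u$ and $v$ along their level sets. Put
$$\Psi_u(t)=\int\operatorname{sgn}(\varepsilon u-t)\,d|P| .$$
Divide $[-1,1]$ into $n$ equal intervals $J$, and let $\chi_J(\tau)$ be the mean of $\operatorname{sgn}(\tau-t)$ over $t\in J$. Each $\chi_J$ is continuous and bounded by $1$, and $n^{-1}\sum_J\chi_J(\tau)=\tau$ for $|\tau|\le1$. For any $g\in X$ with $\|g\|\le1$, the functions
$$u_J=\frac{1+g}2\,\chi_J(u)-\frac{1-g}2\,\chi_J(-u)$$
therefore lie in the unit ball of $X$ and have average $u$. Define $v_J$ in the same way, and apply (8) to every pair $u_J,v_{J'}$.

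Since $|P|$ is a Radon measure, we may let $g\to\varepsilon$ in $L^1(|P|)$. Then $P(u_J)$ tends to $\int\chi_J(\varepsilon u)\,d|P|$, which is the mean of $\Psi_u$ over $J$. Next let $n\to\infty$. The functions $\Psi_u,\Psi_v$ are bounded and monotone, so bounded convergence gives
$$|B(u,v)|\le\frac14\int_{-1}^1\!\int_{-1}^1\min\{\ell-|\Psi_u(t)|,\ \ell-|\Psi_v(t')|\}\,dt\,dt' .$$

Let $\pi_u(t)=|P|\{\varepsilon u\ge t\}$ for $t>\xi$, and $\pi_u(t)=|P|\{\varepsilon u\le t\}$ for $t\le\xi$. Using $-|\Psi_u|\le\Psi_u$ in the first case and $-|\Psi_u|\le-\Psi_u$ in the second, we find
$$\ell-|\Psi_u(t)|\le\ell-\|P\|+2\pi_u(t).$$
Define $\pi_v$ similarly, with $\zeta$ in place of $\xi$. It follows that
$$|B(u,v)|\le\ell-\|P\|+\frac12\iint_{\mathbb R^2}\min\{\pi_u(t),\pi_v(t')\}\,dt\,dt' .$$
Bound the minimum by $\pi_u(t)$ where $|t'-\zeta|\le|t-\xi|$, and by $\pi_v(t')$ elsewhere. The double integral is then at most
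$$\int2|t-\xi|\,\pi_u(t)\,dt+\int2|t'-\zeta|\,\pi_v(t')\,dt'=\int\big[(\varepsilon u-\xi)^2+(\varepsilon v-\zeta)^2\big]\,d|P| .\qquad∎$$

From now until the end of Section 3, fix $r>0$ with
$$Kr^{1+p}\le\mu. \tag{9}$$

**Lemma 3.** *If $\overline B(x,r)\subseteq\Omega$, then*
$$\|F''(x)(u,v)\|_x\le\frac3r\,[u]_x[v]_x\qquad(u,v\in X).$$

*Proof.* Choose $\ell$ at least as large as $\|F'\|$ on $\overline B(x,r)$. Fix $s\in S$, and write $A=A_x$ and $P=P_{x,s}=\varepsilon|P|$. Let $B(z,w)=-rF''(x)(z,w)(s)$.

For $\|z\|\le1$, (5) and (9) show that $P+B(z,\cdot)$ is within distance $\mu$ of $P_{x+rz,s}$. By (6), its norm is at most $\ell$. Lemma 2 therefore gives, for $\|u\|,\|v\|\le1$ and real $\xi,\zeta$,
$$r|F''(x)(u,v)(s)|\le(A1)(s)+\frac12\int\big[(\varepsilon u-\xi)^2+(\varepsilon v-\zeta)^2\big]\,d|P|. \tag{10}$$

Let $h_u\in X$ satisfy $Ah_u\ge|F'(x)u|$. Expanding the square and using $\|P\|\le\ell$, we obtain
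$$
\begin{aligned}
\frac12\int(\varepsilon u-u(s))^2\,d|P|
&\le u(s)\big(\ell u(s)-P(u)\big)-\frac12\Big(\ell u(s)^2-\int u^2\,d|P|\Big)\\
&=u(s)\,(F'(x)u)(s)-\tfrac12A(u^2)(s)\\
&\le A\big(h_u-\tfrac12u^2\big)(s).
\end{aligned} \tag{11}
$$
Choose $h_v$ likewise, and take $\xi=u(s)$, $\zeta=v(s)$ in (10). As $s$ was arbitrary,
$$r|F''(x)(u,v)|\le A\big(h_u+h_v+1-\tfrac12u^2-\tfrac12v^2\big).$$
The function in parentheses lies between $0$ and $\|h_u\|+\|h_v\|+1$.

Now let $\|u\|=\|v\|=1$, so that $[u]_x,[v]_x\ge1$. Taking infima over $h_u$ and $h_v$ gives
$$r\|F''(x)(u,v)\|_x\le[u]_x+[v]_x+1\le3[u]_x[v]_x .$$
The general case follows by homogeneity. ∎

The norms also change slowly from one iterate to the next.

**Lemma 4.** *If $\overline B(x,r)\subseteq\Omega$ and $t=[d]_x/r<2/7$, then*
$$\|y\|_{x+d}\le\frac{\|y\|_x}{1-\frac72t}\qquad(y\in X).$$

*Proof.* We may assume $d\neq0$. Keep the notation of the last proof. Put $u=d/\|d\|$ and $\theta=\|d\|/r\le t$, and fix $\vartheta\in(\frac72t,1)$. Since $\theta[u]_x=t$, we can choose $h_u$ as above with $\theta(\frac52+\|h_u\|)\le\vartheta$.

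We claim that for each $h\in X$ with $Ah\ge0$ there is $g\in X$ such that
$$Ag\ge0,\qquad \|g\|\le\vartheta\|h\|,\qquad A_{x+d}h\ge Ah-Ag. \tag{12}$$
By homogeneity we may assume $\|h\|=1$, so that $0\le h\le1$.

Let $v\in X$ satisfy $|v|\le h$. The first remainder in (5) is at most $\mu\theta^{1+p}\le\theta(A1)(s)$. Applying (10) with $\xi=u(s)$ and $\zeta=h(s)$, and then (11), we get
$$P_{x+d,s}(v)\le\int\Big[\varepsilon v+\frac\theta2(\varepsilon v-h(s))^2\Big]d|P|+\theta A\big(2+h_u-\tfrac12u^2\big)(s).$$
The function $\tau\mapsto\tau+\frac\theta2(\tau-h(s))^2$ is increasing on $[-1,1]$, because $\theta<1/2$. We may therefore replace $\varepsilon v$ by $h$ in the integral. Expanding the square as in (11),
$$\frac12\int(h-h(s))^2\,d|P|\le h(s)(Ah)(s)-\tfrac12A(h^2)(s)\le A\big(h-\tfrac12h^2\big)(s). \tag{13}$$
Taking the supremum over $v$ now gives
$$\int h\,d|P_{x+d,s}|\le\int h\,d|P|+(Ag)(s),\qquad g=\theta\big(2+h_u-\tfrac12u^2+h-\tfrac12h^2\big).$$
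By (6), this is the last inequality in (12). The left sides of (11) and (13) are nonnegative, so $Ag\ge0$. Also $0\le g\le\theta(\frac52+\|h_u\|)\le\vartheta$. This proves the claim.

Suppose now that $Ah_0\ge|y|$. Repeated use of (12) produces functions $h_i$ with
$$\|h_i\|\le\vartheta^i\|h_0\|,\qquad A_{x+d}h_i\ge Ah_i-Ah_{i+1}.$$
Summing gives $A_{x+d}\big(\sum_{i\ge0} h_i\big)\ge|y|$, and hence $\|y\|_{x+d}\le\|h_0\|/(1-\vartheta)$. Take the infimum over $h_0$ and let $\vartheta\downarrow\frac72t$. ∎

## 3. Recurrence relations

**Lemma 5.** *Suppose that $\overline B(x,r)\subseteq\Omega$ and $\|F(x)\|_x\le\alpha r$, where $0\le\alpha\le1/8$. Then the Super-Halley or Newton iterate $x^+$ of $x$ is well defined, and*
$$\|x^+-x\|\le1.3\,\alpha r,\qquad \|F(x^+)\|_{x^+}\le4\alpha^qr .$$

*Proof.* Put $d=-F'(x)^{-1}F(x)$, so that $[d]_x\le\alpha r$.

For Newton's method, (5), (9) and Lemmas 1 and 3 give
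$$\|F(x+d)\|_x\le\big(\tfrac32\alpha^2+\tfrac12\alpha^{2+p}\big)r\le2\alpha^2r .$$
By Lemma 4, passing to the norm at $x+d$ costs a factor of at most $16/9$. This proves the assertion for $q=2$.

For Super-Halley's method, Lemma 3 shows that $L=L_F(x)$ has operator norm at most $3\alpha\le3/8$ with respect to $[\cdot]_x$. Hence $I-L$ is invertible, and $e=\frac12L(I-L)^{-1}d$ satisfies
$$[e]_x\le\frac{3\alpha^2r}{2(1-3\alpha)}\le2.4\,\alpha^2r,\qquad[d+e]_x\le1.3\,\alpha r .$$
The equation $(I-L)e=\frac12Ld$ can be written as
$$F'(x)e+F''(x)(d,e)+\tfrac12F''(x)(d,d)=0 .$$
Therefore
$$F(x)+F'(x)(d+e)+\tfrac12F''(x)(d+e,d+e)=\tfrac12F''(x)(e,e).$$
This reflects the known fact that, on a quadratic equation, one step of (3) equals two Newton steps; compare [8].

Since $x^+=x+d+e$, (5), (9) and Lemmas 1 and 3 yield
$$\frac{\|F(x^+)\|_x}r\le8.64\,\alpha^4+\frac{(1.3\alpha)^{2+p}}{(1+p)(2+p)}\le\Big[8.64\cdot8^{p-2}+\frac{1.3^{2+p}}{(1+p)(2+p)}\Big]\alpha^{2+p}.$$
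Both terms in the bracket are log-convex in $p$, so their sum is convex. It is less than $1.45$ at $p=0$ and at $p=1$, and hence on $[0,1]$. By Lemma 4, passing to the norm at $x^+$ costs a factor of at most $(1-3.5\cdot1.3/8)^{-1}<2.4$. The product of these two constants is less than $4$. ∎

A single real sequence now replaces the two sequences of [14]. Suppose that
$$\|F(x_0)\|_{x_0}\le\eta\le r/8,\qquad\overline B(x_0,4r/3)\subseteq\Omega, \tag{14}$$
and define
$$\alpha_0=\eta/r,\qquad\alpha_{n+1}=4\alpha_n^q,\qquad\omega=4\alpha_0^{q-1}\le\tfrac12 .$$
Then $\alpha_{n+1}\le\alpha_n/2$ and $\alpha_n=\alpha_0\,\omega^{(q^n-1)/(q-1)}$. For all $n\ge0$ we have
$$
\begin{aligned}
&\text{(I)}&&\|x_n-x_0\|\le2.6\,\eta\ \text{ and }\ \overline B(x_n,r)\subseteq\Omega,\\
&\text{(II)}&&\|F(x_n)\|_{x_n}\le\alpha_nr,\\
&\text{(III)}&&x_{n+1}\text{ is well defined and }\|x_{n+1}-x_n\|\le1.3\,\alpha_nr .
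\end{aligned} \tag{15}
$$
Indeed, (I) and (II) hold for $n=0$. If they hold up to index $n$, Lemma 5 gives (III) up to index $n$ and (II) at index $n+1$. Summing (III) gives $\|x_{n+1}-x_0\|\le2.6\,\eta<r/3$, which proves (I) at index $n+1$.

## 4. Convergence theorems

**Theorem 1.** *Let $F$ satisfy (4) on an open convex set $\Omega\subseteq C(S)$, and suppose that (9) and (14) hold. Then Super-Halley's method and Newton's method, started at $x_0$, are well defined and converge to a solution $x^*$ of (1). This solution is unique in $\Omega$, and*
$$\|x_n-x^*\|\le2.6\,\eta\,\omega^{(q^n-1)/(q-1)},\qquad\omega=4(\eta/r)^{q-1}\le\tfrac12. \tag{16}$$
*In particular, under (4) these conclusions hold with $\eta=\|F(x_0)\|/\mu>0$ and $r=8\eta$, provided that*
$$\frac{K\eta^{1+p}}\mu\le8^{-1-p}\qquad\text{and}\qquad\overline B(x_0,11\eta)\subseteq\Omega. \tag{17}$$

*Proof.* By (15), the iterates form a Cauchy sequence. Their limit $x^*$ lies in $\Omega$ and satisfies $\|x_n-x^*\|\le2.6\,\alpha_nr$, which is (16). Lemma 1 gives $\|F(x_n)\|\le\|F'(x_n)\|\,\alpha_nr\to0$, so $F(x^*)=0$. Uniqueness follows from (7). Finally, (17) and Lemma 1 imply (9) and (14). ∎

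The first condition in (17) is a bound on $b_0$ alone, computed with $\beta=1/\mu$ and $\eta=\beta\|F(x_0)\|$.

We turn to distant starting points. Suppose that a solution $x^*$ satisfies
$$\|x^*-x_0\|\le R,\qquad\overline B(x_0,4R)\subseteq\Omega, \tag{18}$$
where $R>0$. If $\|F(x_0)\|\le\mu R$, the inclusion already guarantees such a solution. Indeed, for large $\ell$ the map $I-F/\ell$ is then a contraction of $\overline B(x_0,R)$ into itself.

Put $c=1/25$. Define real sequences by
$$\sigma_0=\max\Big\{KR^{1+p},\ \frac\mu c,\ \frac{\|F(x_0)\|}{cR}\Big\}$$
and
$$r_k=\min\Big\{R,\Big(\frac{\sigma_k}K\Big)^{\frac1{1+p}}\Big\},\qquad D_k=\min\Big\{R,\frac{c\sigma_kr_k}\mu\Big\},\qquad\sigma_{k+1}=\max\Big\{\mu,\ \sigma_k-\frac{c\sigma_kr_k}{8D_k}\Big\}.$$
Let $\rho_k=D_k-D_{k+1}\ge0$. Starting from $\bar x_0=x_0$, the continuation method is
$$
\begin{aligned}
G_k(x)&=F(x)+(\sigma_k-\mu)(x-\bar x_k),\\
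x_{k+1}&=\text{one Super-Halley (or Newton) step for }G_k\text{ from }x_k,\\
\bar x_{k+1}&=\max\big\{\bar x_k-\rho_k,\ \min\{x_{k+1},\ \bar x_k+\rho_k\}\big\}.
\end{aligned} \tag{19}
$$
Thus each coordinate of the centre $\bar x_k$ moves towards the new iterate by at most $\rho_k$. This truncation allows us to take only one step for each $G_k$. Once $\sigma_k=\mu$, (19) is the unmodified method for $F$.

**Theorem 2.** *Assume (4) and (18), and put $b=KR^{1+p}/\mu$. Then (19) is well defined. The first index $N$ with $\sigma_N=\mu$ satisfies*
$$N\le C\Big(1+b^{1/(2+p)}+\log^+\frac{\|F(x_0)\|}{\mu R}\Big) \tag{20}$$
*with an absolute constant $C$, and*
$$\|x_{N+n}-x^*\|\le\frac R9\,2^{-(q^n-1)/(q-1)}\qquad(n\ge0). \tag{21}$$

*Proof.* We begin with the real sequences. Put $\Delta_k=\sigma_k-\sigma_{k+1}$. Since
$$c\sigma_kr_k/D_k=\max\{\mu,\ c\sigma_kr_k/R\}\le\sigma_k,$$
we have $\Delta_k\le\sigma_k/8$. As functions of $\sigma_k$, both $r_k/\sigma_k$ and $D_k/\sigma_k^2$ are nonincreasing. It follows that
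$$\sigma_{k+1}\ge\tfrac78\sigma_k,\qquad r_{k+1}\ge\tfrac78r_k,\qquad\rho_k\le\frac{2D_k\Delta_k}{\sigma_k}\le\frac{cr_k}4. \tag{22}$$
Also $D_k\ge cr_k$ and $r_0=D_0=R$.

The operator $G_k$ satisfies (4) with $\sigma_k$ in place of $\mu$, and $Kr_k^{1+p}\le\sigma_k$. Its comparison operator is $A_x+(\sigma_k-\mu)I$. Denote the associated residual norm by $\|\cdot\|_{k,x}$. If $h$ is admissible in the definition of $\|y\|_{k,x}$, then $h+\Delta_k\|h\|/\sigma_{k+1}$ is admissible for $\|y\|_{k+1,x}$. Hence
$$\|y\|_{k+1,x}\le\frac{\sigma_k}{\sigma_{k+1}}\|y\|_{k,x}\le\frac87\|y\|_{k,x}. \tag{23}$$

We prove by induction that
$$\|\bar x_k-x^*\|\le D_k,\qquad\|x_k-x^*\|\le\tfrac32R,\qquad\|G_k(x_k)\|_{k,x_k}\le cr_k. \tag{24}$$
For $k=0$, this follows from (18), Lemma 1 and the choice of $\sigma_0$.

Assume (24) for some $k$. Then $\overline B(x_k,4r_k/3)\subseteq\Omega$, so Theorem 1 and (15) apply to $G_k$ with $r=r_k$ and $\eta=cr_k$. Thus $x_{k+1}$ is defined, $G_k$ has a zero $z_k\in\Omega$, and
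$$\|x_{k+1}-z_k\|\le10.4\,c^2r_k\le\tfrac12cr_k,\qquad\|G_k(x_{k+1})\|_{k,x_{k+1}}\le4c^2r_k .$$
We have $\|G_k(x^*)\|\le(\sigma_k-\mu)D_k$. Inequality (7) for $G_k$ therefore gives $\|z_k-x^*\|\le(1-\mu/\sigma_k)D_k$, and so
$$\|x_{k+1}-x^*\|\le D_k-\frac{\mu D_k}{\sigma_k}+\frac{cr_k}2\le\frac32D_k. \tag{25}$$
This proves the second part of (24) for $k+1$.

The first part is immediate if $\rho_k=0$. If $\rho_k>0$, then $D_{k+1}<R$, so that $D_{k+1}=c\sigma_{k+1}r_{k+1}/\mu$. By (22),
$$\frac{\mu D_k}{\sigma_k}\ge\frac{\mu D_{k+1}}{\sigma_k}\ge\frac{49}{64}\,cr_k\ge\frac34\,cr_k .$$
Hence (25) gives $\|x_{k+1}-x^*\|\le D_k-cr_k/4\le D_{k+1}$. For each $s$, the value $\bar x_{k+1}(s)$ either equals $x_{k+1}(s)$, or lies between $x_{k+1}(s)$ and $\bar x_k(s)$ at distance $\rho_k$ from the latter. In both cases it is within $D_k-\rho_k=D_{k+1}$ of $x^*(s)$.

For the third part, write
$$G_{k+1}(x_{k+1})-G_k(x_{k+1})=-\Delta_k(x_{k+1}-\bar x_k)-(\sigma_{k+1}-\mu)(\bar x_{k+1}-\bar x_k).$$
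By (22), (24) and (25), this difference has supremum norm at most
$$\tfrac52\Delta_kD_k+\sigma_k\rho_k\le\tfrac9{16}c\sigma_kr_k .$$
Lemma 1, (22) and (23) now give
$$\|G_{k+1}(x_{k+1})\|_{k+1,x_{k+1}}\le\frac87\Big(4c+\frac9{16}\Big)cr_k\le\frac{64}{49}\cdot\frac34\,cr_{k+1}\le cr_{k+1}.$$
The induction is complete.

It remains to count the steps. Unless $\sigma_{k+1}=\mu$, the decrement $\Delta_k$ equals $\frac18\max\{\mu,c\sigma_kr_k/R\}$. This is at least $\mu/8$, so $N$ is finite. It is also a nondecreasing function of $\sigma_k$. With $\tau=\sigma/\mu$, we obtain
$$N\le1+8\int_1^{\sigma_0/\mu}\frac{d\tau}{\max\big\{1,\ c\tau\min\{1,(\tau/b)^{1/(1+p)}\}\big\}} .$$
The range $\tau\le b$ contributes to the integral at most
$$\int_0^\infty\min\Big\{1,\ c^{-1}b^{\frac1{1+p}}\tau^{-\frac{2+p}{1+p}}\Big\}\,d\tau=(2+p)\,c^{-\frac{1+p}{2+p}}\,b^{\frac1{2+p}}\le26\,b^{\frac1{2+p}} .$$
The range $\tau\ge\max\{1,b\}$ contributes at most
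$$25\log\frac{\sigma_0}{\mu\max\{1,b\}}\le25\Big(\log25+\log^+\frac{\|F(x_0)\|}{\mu R}\Big).$$
This proves (20). Finally, $G_N=F$. By (24), Theorem 1 applies at $x_N$ with $\eta=cr_N\le R/25$, and it yields (21). ∎

## 5. Optimality

We compare (19) with all methods based on derivatives. An *evaluation* at a point returns the value of $F$ and all its derivatives there. A method may choose its evaluation points and its output by arbitrary measurable rules, using earlier answers and random choices. It knows $\mu,K,p,R$ and the dimension, and it may do unlimited computation between evaluations.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $\mu,K,R>0$, $p\in(0,1]$ and $b=KR^{1+p}/\mu$. Let $N$ be an integer with $1\le N\le c_0b^{1/(2+p)}$. Then, for some $n=O(N^3\log(N+1))$, there is a finite family of $C^\infty$ maps $F:\mathbb R^n\to\mathbb R^n$ such that:*

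(i) *every member satisfies (4) on $\mathbb R^n$ in the maximum norm, has $\|F(0)\|=\mu R$, and has a zero $x^*$ with $\|x^*\|=R$;*

(ii) *for every method that makes at most $N$ evaluations, there is a member for which the output $\hat x$ satisfies $\|\hat x-x^*\|>R/2$ with probability at least $1/2$.*

*Proof.* Fix $C^\infty$ functions $\varphi_0,\psi_0$ on $\mathbb R$, both with derivative in $[0,1]$, such that:

* $\varphi_0(t)=0$ for $t\le1$, and $\varphi_0(t)=t-2$ for $t\ge3$;
* $\psi_0(t)=t$ for $|t|\le1$, and $\psi_0'(t)=0$ for $|t|\ge2$.

Put
$$\delta=\frac R{16N},\qquad\Lambda=8N\mu,\qquad\varphi(t)=\delta\varphi_0(t/\delta),\qquad\psi(t)=R\psi_0(t/R).$$
Then $|\psi|\le2R$, and $\max\{0,t-2\delta\}\le\varphi(t)\le t$ for $t\ge0$.

Write $x=(x^1,\dots,x^{N+1})$ with blocks $x^i\in\mathbb R^m$, where $m=\lceil2048N^2\log(2(N+1)^2)\rceil$. For sign vectors $e^1,\dots,e^{N+1}\in\{-1,1\}^m$, define
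$$H_i(x)=\frac1m\sum_{j=1}^me^i_j\,\psi(x^i_j).$$
The blocks of $F$ are
$$F^1(x)=\mu(x^1-Re^1),\qquad F^i(x)=(\mu+\Lambda)x^i-\Lambda\,\varphi(H_{i-1}(x))\,e^i\quad(2\le i\le N+1).$$

*The family satisfies (i).* Clearly $\|F(0)\|=\mu R$. The functions $H_i$ and $\varphi\circ H_i$ are $1$-Lipschitz in the maximum norm and depend only on block $i$. Hence the dominance condition in (4) holds.

Since $\delta\le R$, the chain rule bounds the second and third derivatives of $\varphi\circ H_i$ by $C_1/\delta$ and $C_1/\delta^2$, with an absolute constant $C_1$. Therefore
$$\|F''(x)-F''(y)\|\le\frac{C_1\Lambda}\delta\min\Big\{2,\frac{\|x-y\|}\delta\Big\}\le\frac{2C_1\Lambda}{\delta^{1+p}}\|x-y\|^p\le\frac{C_2\,\mu N^{2+p}}{R^{1+p}}\|x-y\|^p,$$
where $C_2\ge1$ is absolute. With $c_0=C_2^{-1/2}$, the last coefficient is at most $K$.

The zero of $F$ has blocks $t_ie^i$, where
$$t_1=R,\qquad t_i=\frac\Lambda{\mu+\Lambda}\,\varphi(t_{i-1})\in[0,R].$$
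Each step loses at most $2\delta+\mu R/\Lambda=R/(4N)$. Thus $\|x^*\|=R$ and
$$H_{N+1}(x^*)=t_{N+1}\ge\tfrac34R. \tag{26}$$

*The family satisfies (ii).* Choose all signs independently and uniformly. We may assume that the method makes exactly $N$ evaluations. Let $F_{[k]}$ be obtained from $F$ by deleting the terms containing $\varphi$ in the blocks $i>k$. It depends only on $e^1,\dots,e^k$.

Consider an auxiliary run in which the $k$-th evaluation is answered with $F_{[k]}$ instead of $F$. Let $\xi_1,\dots,\xi_N$ be its evaluation points and $\xi_{N+1}$ its output. The point $\xi_k$ is independent of $e^k,\dots,e^{N+1}$. For $i\ge k$, Hoeffding's inequality gives
$$\Pr\{H_i(\xi_k)\ge\delta\}\le\exp\Big(-\frac{m\delta^2}{8R^2}\Big)\le\frac1{2(N+1)^2}.$$
Hence, with probability at least $1/2$,
$$H_i(\xi_k)<\delta\qquad(1\le k\le i\le N+1).$$

On this event, $F$ and $F_{[k]}$ coincide near $\xi_k$ for every $k\le N$. By induction on $k$, the true run with the same random choices coincides with the auxiliary run. Since $H_{N+1}$ is $1$-Lipschitz, (26) then gives
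$$\|\hat x-x^*\|\ge H_{N+1}(x^*)-H_{N+1}(\hat x)>\tfrac34R-\delta>\tfrac12R .$$
Averaging over the signs, we find one member of the family for which this has probability at least $1/2$. ∎

For the problems in Theorem 3, the logarithmic term in (20) vanishes, so the two bounds agree up to an absolute factor. The Newton version of (19) already attains this order. Evaluating $F''$, or any higher derivative, can therefore shorten the worst-case global phase by at most a constant factor.

Theorem 3 also shows that (16) needs a restriction of the form (17). With $\eta=R$ and $\omega\le1/2$, estimate (16) gives an error below $R/2$ after two evaluations. This is impossible in general once $b$ exceeds an absolute constant.

**Corollary.** *Consider the maps $T:\mathbb R^n\to\mathbb R^n$, with $n$ arbitrary, that are $\gamma$-Lipschitz in the maximum norm, satisfy $\|T''(x)-T''(y)\|\le\|x-y\|^p$, and have a fixed point in the closed unit ball. As $\gamma\uparrow1$, the optimal worst-case number of evaluations needed to locate the fixed point within distance $1/2$ is*
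$$\Theta\big((1-\gamma)^{-1/(2+p)}\big).$$
*This holds for deterministic methods and for randomized methods with success probability $2/3$.*

*Proof.* Apply Theorem 2 to $F=I-T$, with $x_0=0$, $K=R=1$ and $\mu=1-\gamma$. Since $\|F(0)\|\le2$, the logarithmic term is absorbed.

For the lower bound, use Theorem 3 with the same parameters and the largest admissible $N$. For small $\mu$, its construction has $\mu+\Lambda\le1$. Each row of $I-F'(x)$ then has absolute sum at most $1-\mu$, so $T=I-F$ is $\gamma$-Lipschitz. ∎

## 6. Examples

**Example 1.** Consider (2) on $\Omega=\{x:\|x\|<3/2\}$. The off-diagonal entries of the Jacobian are $-w_{ij}[1+2\nu_{ij}(x_i-x_j)]\le0$, and every row sum is at least $1$. Thus $\mu=1$. Only the term $\frac16|x_i|^{1+p}x_i$ contributes to the Hölder constant, which is at most $\frac16(1+p)(2+p)2^{1-p}\le1$.

Theorem 1 applies with $x_0=0$, $r=1$ and $\eta=1/8$ whenever $\|f\|\le1/8$. It does so for every $n$, all nonnegative weights and all signs of the $\nu_{ij}$. For $p=1$, (16) bounds the first three errors of Super-Halley's method by
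$$2.1\cdot10^{-2},\qquad5.0\cdot10^{-6},\qquad7.3\cdot10^{-17}.$$

Now take a periodic grid with an even number $n\ge4$ of points, $h=1/n$, $w_{i,i\pm1}=h^{-2}$, all other weights zero, and $\nu_{ij}=1/6$. This discretizes
$$u-u''+\tfrac13(u')^2+\tfrac16|u|^{1+p}u=f .$$
Assume $1/16\le f_i\le1/8$. The matrix $F'(0)^{-1}$ is nonnegative and fixes constant vectors, so $\|F'(0)^{-1}F(0)\|\ge1/16$. For $v_i=(-1)^i$, the vector $F''(0)(v,v)$ is constant, with value $8/(3h^2)$. Hence, in the maximum norm,
$$a_0\ge\|F'(0)^{-1}F''(0)\|\,\|F'(0)^{-1}F(0)\|\ge\frac1{6h^2}.$$
For $h=10^{-3}$ this exceeds $10^5$. The criterion of [14] and its affine invariant form both fail in this norm, while the error bounds from Theorem 1 are unchanged.

**Example 2.** Let $T$ be a contraction of $C(S)$ with factor $\gamma$, and let $T''$ be $1$-Lipschitz. For $F=I-T$, condition (17) reads
$$\|x_0-T(x_0)\|\le\tfrac18(1-\gamma)^{3/2}.$$
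With the same values of $\beta$ and $\eta$, the restriction on $a_0$ in [14] requires $M\|x_0-T(x_0)\|<0.381(1-\gamma)^2$. For $M$ of order one, the admissible residual is thus larger by a factor of order $(1-\gamma)^{-1/2}$.

**Example 3.** The first test equation of [14] is
$$x(s)-s+\frac s2\int_0^1\cos x(t)\,dt=0 .$$
It satisfies (4) on all of $C[0,1]$, with $\mu=K=1/2$ and $p=1$. Theorem 2 with $R=2\|F(x_0)\|$ shows that (19) converges from every starting function. The fast phase begins after $O(1+\|F(x_0)\|^{2/3})$ steps.

## 7. Conclusions

For diagonally dominant equations in $C(S)$, the size of the second derivative is not an independent parameter of the convergence theory. Dominance, the symmetry of $F''$ and the Hölder condition together bound $F''$ in suitable local norms. A condition on the Hölder parameter therefore suffices for Super-Halley's method to converge with R-order at least $2+p$.

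When the parameter $b$ is large and $\|F(x_0)\|\le\mu R$, the dimension-free cost of reaching fast convergence has exact order $b^{1/(2+p)}$, and method (19) attains it.

The numerical constants have not been optimized. Lemma 2 uses the lattice structure of $C(S)$, and we do not know whether Theorem 1 has an analogue for contractions in an arbitrary Banach space.
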